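# Line Packings and the Space Complexity of Streaming Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to approximate the diameter of a stream of points within a factor $c$. Feigenbaum, Kannan, and Zhang obtained a lower bound by encoding set disjointness in antipodal pairs of points. We show that their reduction is optimal in every $M$-point metric space known to the algorithm, and for every $c$: with $O(\log^2M)$ passes, the space needed is the size of the largest antipodal family, up to a factor $\operatorname{polylog}M$. In $\mathbb R^d$, for $1<c<\sqrt2$, that size is the maximum number of lines whose pairwise cosines are below $2/c^2-1$.

For fixed $1<c<\sqrt2$, growing $d$, and bounded-precision coordinates, we also improve exponentially on the classical projection algorithm without extra passes. In the streaming model we attain the Kabatiansky–Levenshtein exponent for spherical codes, and in the sliding-window model we save a factor $2^{d/2-o(d)}$. We do not show that these two exponents are optimal.

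Finally, for coordinates of between $\log(20d)$ and $\operatorname{poly}(d)$ bits, we locate the limit of polynomial space. Ratio $\sqrt2-O(1/\sqrt d)$ is achievable in one pass, and ratio $\sqrt2-\omega(1/\sqrt d)$ is not achievable even in polynomially many passes. Our algorithms are deterministic. We bound the memory they keep between arrivals, and not their running time.

## 1 Introduction

Diameter was among the first geometric problems to be studied on data streams. Feigenbaum, Kannan, and Zhang [11] gave approximation algorithms for it in the plane, both on a whole stream and on a sliding window. They also showed that exact computation needs linear space. Their hard instance consists of antipodal pairs on a circle, and its diameter reveals whether both ends of some pair are present.

In $\mathbb R^d$, the standard method projects the points on a fixed set of lines. For a $c$-approximation,¹ every direction must be within angle $\arccos(1/c)$ of one of the lines, so this method pays for a *covering* of the directions. The antipodal construction supplies only a *packing*. The two quantities are essentially equal in the plane, but they differ exponentially in high dimension. Dimension-free methods are known for fixed $c>\sqrt2$ [2, 15]. For $c<\sqrt2$, the covering bound is, to our knowledge, the best known bound that does not depend on the length of the stream.

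In this paper, we show that packing is the right quantity when several passes are allowed, and that covering can be beaten exponentially even when they are not. Put $\mu=2/c^2-1$, and let $L(d,\mu)$ be the maximum number of unit vectors in $\mathbb R^d$ with $|\langle u,u'\rangle|<\mu$ for every two of them.

Our first result holds in every known $M$-point metric space. The largest instance of the reduction of [11] determines the space needed with $O(\log^2M)$ passes, up to $\operatorname{polylog}M$ (Theorems 3.3 and 6.1). In $\mathbb R^d$ the size of this instance is exactly $L(d,\mu)$. As $c\to1$, the exponential rate of the best possible saving over projection therefore tends to that of the optimal sphere-packing density (Proposition 6.5). We also obtain the exact multi-pass approximation threshold in $\ell_p$ for $1\le p<\infty$ (Corollary 6.6).

Our other algorithms make one pass. The table lists approximate exponents $x$ in space bounds $2^{(x+o(1))d}$, for fixed $c$ and coordinates of between $\log(20d)$ and $\operatorname{poly}(d)$ bits. The function $E$ is the Kabatiansky–Levenshtein exponent, defined in Section 2.

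| | exponent | $c=1.1$ | $c=1.3$ | $c=1.4$ |
|---|---|---|---|---|
| Projection, either model [1, 7, 11] | $\frac12\log\frac2{1-\mu}$ | 1.263 | 0.646 | 0.515 |
| Sliding window (Theorem 5.2) | $\frac12\log\frac1{1-\mu}$ | 0.763 | 0.146 | 0.015 |
| Streaming (Theorem 4.5) | $E(\mu)$ | 0.664 | 0.072 | 0.0015 |
| Lower bound (Theorem 6.2) | $\frac12\log\frac1{1-\mu^2}$ | 0.401 | 0.025 | 0.0003 |

Near $\sqrt2$ we prove more. Up to polynomial factors, and given enough precision, one-pass space lies between the sizes of optimal spherical codes with inner products at most $\mu/4$ and at most $54\mu$ (Theorems 4.7 and 6.4). Moreover, at the precision assumed in the table, polynomial space is possible exactly when $c\ge\sqrt2-O(1/\sqrt d)$ (Corollary 6.3).

Section 2 fixes the models and reviews earlier work. Sections 3, 4, and 5 give the multi-pass, one-pass, and sliding-window algorithms. Lower bounds and their consequences are in Section 6, and open questions are in Section 7.

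¹ If the diameter is $D$, a $c$-approximation is a number in $[D/c,D]$. Our algorithms return two input points at such a distance. Our lower bounds apply even if only the number is returned.

## 2 Models and Related Work

A *$k$-pass algorithm* reads a sequence of points $k$ times, in an order chosen by an adversary. A *sliding-window algorithm* [10] reads it once and must answer, at every moment, for the last $n$ points. The points come from a finite metric space known to the algorithm. In the Euclidean case, this is the grid $\{0,\dots,2^b-1\}^d$, so a point occupies $db$ bits.

*Space* means the memory kept from one arrival to the next. The computation performed at an arrival is unrestricted, and it may use constants that depend on the metric space and on $c$. In Sections 3 and 5 it takes time at least exponential in $d$. The lower bounds hold in this same model, for randomized algorithms that succeed with probability $2/3$. They use streams whose length is proportional to the bound being proved.

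Logarithms are to base 2. Whenever $1<c<\sqrt2$, we write $\mu=2/c^2-1\in(0,1)$. Let $A(d,\nu)$ be the maximum number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\nu$. For $0\le\nu<1$, put $\rho=\rho(\nu)=\frac12\big((1-\nu^2)^{-1/2}-1\big)$, and define
$$H(\nu)=(1+\rho)\log(1+\rho)-\rho\log\rho,\qquad E(\mu)=\min_{0\le\nu\le\mu}\Big(H(\nu)+\tfrac12\log\frac{1-\nu}{1-\mu}\Big).$$
Both functions are continuous. Kabatiansky and Levenshtein [17] proved that $A(d,\mu)\le2^{(E(\mu)+o(1))d}$. The choice $\nu=0$ gives the older exponent of Rankin [25]. The exponent $E$ has recently been improved (see [3, 26]). Since $L\le A$, such improvements apply directly to our multi-pass algorithm.

In fixed dimension, Chan and Sadjad [7] improved the sliding-window algorithm of [11], still using projections. In high dimension, Cohen-Addad, Schwiegelshohn, and Sohler [8] obtained ratio $3+\epsilon$ on sliding windows, and Blank et al. [4] obtained $1+\sqrt3+\epsilon$ in Euclidean space. For whole streams, Agarwal and Sharathkumar [2] obtained ratio $\sqrt2+\epsilon$ with $\operatorname{poly}(1/\epsilon)$ points; see also [15]. They proved a lower bound of $\exp(\Omega(d^{1/3}))$ on long streams for ratios below $\sqrt2(1-2d^{-1/3})$. Hajiaghayi and Monemizadeh [14] give fast dynamic algorithms below $\sqrt2$, but these store all the points. Streams with deletions are treated in [16, 23].

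Several of our tools have precedents.

- The pruning in Section 3 follows the idea of Yannakakis's clique versus independent set protocol [29] and of the graph containers of Kleitman and Winston [20].
- The chains in Section 4 are *semi-ladders*, which are the known way to analyze greedy farthest-neighbor coresets [6, 21]. Antipodal families are a restricted form of the *comatchings* of [21].
- The use of a center to make far pairs nearly antipodal goes back to [13]. Summaries by mean and variance appear in [12, 14].
- The recursion in Section 5 is close in spirit to the hierarchy of Giliberti, Hajiaghayi, and Monemizadeh [12] for enclosing balls on sliding windows.

## 3 A Pruning-Based Diameter Approximation in Several Passes

Let $X$ be a metric space and let $c\ge1$. Pairs $\{x_1,y_1\},\dots,\{x_N,y_N\}$ form an *antipodal family* if, for some $r\ge0$, every pair has length greater than $cr$, while points of different pairs are within distance $r$. Let $a=a(X,c)$ be the largest size of such a family.

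Suppose that $|X|=M\ge2$. For a threshold $r$, we will either find two stream points at distance greater than $r$ or certify that the diameter is at most $cr$. A point *hits* a pair if it is farther than $r$ from at least one end of the pair. Our basic idea is to maintain a set of candidates for a long pair. A point that hits many candidates is worth storing. On the other hand, there cannot be many candidates whose two ends both hit few candidates.

> **Algorithm Prune**$(r,f)$, for an integer $f\ge2$
>
> 1. Let $U_0$ be the set of all pairs in $X$ of length greater than $cr$.
> 2. For $j=1,2,\dots$, as long as $U_{j-1}\neq\emptyset$:
>    - Put $\theta=|U_{j-1}|/(2af)$, $V=U_{j-1}$, and $S_j=\emptyset$.
>    - Make a pass. Whenever a point hits more than $\theta$ pairs of $V$, add it to $S_j$ and remove those pairs from $V$.
>    - After the pass, let $U_j$ consist of the pairs in $V$ each of whose ends hits at most $\theta$ pairs of $V$.
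> 3. Make one more pass. If some point is farther than $r$ from a stored point, report these two points. Otherwise, certify that the diameter is at most $cr$.

Only the sets $S_j$ are stored, since they determine $V$ and every $U_j$.

**Invariant 3.1** *In a run that reports no pair, every pair of stream points of length greater than $cr$ belongs to every $U_j$.*

*Proof.* Such a pair is in $U_0$. No stored point hits it, since otherwise step 3 would report a pair. Hence it is never removed from $V$ during a pass. At the end of a pass, every stream point hits at most $\theta$ pairs of $V$: this was true just after the point was processed, and $V$ only shrinks. ∎

**Claim 3.2** $|S_j|\le2af$ *and* $|U_j|\le|U_{j-1}|/f$.

*Proof.* Each stored point removes more than $\theta$ pairs, which gives the first bound. For the second, repeatedly select a remaining pair of $U_j$ and delete all the pairs hit by one of its ends. Each step deletes at most $2\theta$ pairs, including the selected one. No selected pair is hit by an end of an earlier selected pair, so the selected pairs form an antipodal family. Thus $|U_j|\le2\theta a$. ∎

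The loop therefore ends, with $U_j$ empty, after at most $\lceil2\log_fM\rceil$ passes. By Invariant 3.1, the certificate is correct.

**Theorem 3.3** *For every known metric space $X$ with $M\ge2$ points and every $c\ge1$, a deterministic algorithm $c$-approximates the diameter using $O(\log^2M)$ passes and $O(a(X,c)\log^2M)$ bits.*

*Proof.* Let $0=r_0<r_1<\cdots$ be the distances occurring in $X$, and take $f=2$. If Prune certifies at $r_0$, the diameter is zero. It always certifies at the largest distance. Otherwise, therefore, binary search finds an $i$ such that Prune reports a pair at $r_i$ and certifies at $r_{i+1}$. That pair has length at least $r_{i+1}$, and the diameter is at most $cr_{i+1}$. There are $O(\log M)$ calls. Each uses $O(\log M)$ passes and stores $O(a\log M)$ points. ∎

In a normed space, nothing is lost by giving all the pairs a common midpoint, as in [11].

**Claim 3.4** *In a normed space $X$, the number $a(X,c)$ is the largest number of unit vectors with $\|u_i\pm u_j\|<2/c$ for all $i\ne j$ and both signs. In particular, $a(\mathbb R^d,c)=L(d,\mu)$ for $1<c<\sqrt2$.*

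*Proof.* Such vectors give the antipodal family $\{u_i,-u_i\}$. Conversely, take an antipodal family and put $w_i=x_i-y_i$. Then
$$\|w_i+w_j\|\le\|x_i-y_j\|+\|x_j-y_i\|\le2r,\qquad\|w_i-w_j\|\le\|x_i-x_j\|+\|y_j-y_i\|\le2r.$$
By convexity, $\|sw_i+tw_j\|\le2r$ whenever $|s|,|t|\le1$. The vectors $u_i=w_i/\|w_i\|$ thus satisfy $\|u_i\pm u_j\|\le2r/\min_l\|w_l\|<2/c$. In $\mathbb R^d$ this condition reads $2+2|\langle u_i,u_j\rangle|<4/c^2$. ∎

Applying Theorem 3.3 to the grid gives the following.

**Theorem 3.5** *For $1<c<\sqrt2$, the Euclidean diameter of points with $b$-bit coordinates can be $c$-approximated deterministically using $O(d^2b^2)$ passes and $O(d^2b^2L(d,\mu))$ bits.*

Far fewer passes suffice if we allow ratio $c+O(\eta)$. Use one pass to find the largest distance $\varrho$ from the first point. Round all points to an $\eta\varrho$-net of the ball of radius $\varrho$ about that point, so that $M\le(3/\eta)^d$. Then run Prune with $f=\lceil M^{2/k}\rceil$, in parallel for all multiples of $\eta\varrho$ up to $3\varrho$. This takes $k+2$ passes and stores $O(k/\eta)(3/\eta)^{2d/k}L(d,\mu)$ points. For fixed $\eta$, the overhead is $2^{o(d)}$ however slowly $k$ tends to infinity.

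## 4 A Greedy Diameter Approximation in the Streaming Model

We now allow only one pass. Fix $1<c_0<c<\sqrt2$. We run the following algorithm for every threshold $r$ that is an integer power of $c/c_0$.

> **Algorithm Greedy**$(r)$
>
> 1. Store the first point $p_0$.
> 2. When a point $p$ arrives, if it is farther than $r$ from a stored point, report these two points and stop.
> 3. Otherwise, store $p$ if some $q\in\mathbb R^d$ is within distance $r$ of all the stored points and satisfies $|p-q|\ge c_0r$.

A *$c$-chain of length $N$* consists of points $p_0,\dots,p_N$ and $q_1,\dots,q_N$ such that
$$|p_i-q_i|=c,\qquad|p_j-p_i|\le1,\qquad|p_j-q_i|\le1\qquad(0\le j<i\le N).$$

**Claim 4.1** *If every $c_0$-chain in $\mathbb R^d$ has length at most $N$, then one pass gives a $c$-approximation with storage for $O\big((N+1)(1+\log_{c/c_0}\frac1{c_0-1})\big)$ points.*

*Proof.* In step 3, both $p$ and $q$ are within $r$ of all the stored points. By convexity, we may move $q$ toward $p$ until $|p-q|=c_0r$. The stored points and these witnesses, scaled by $1/r$, form a $c_0$-chain.

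Suppose that Greedy$(r)$ has not stopped, and that $p$ precedes $q$ in the stream. Then $q$ is within $r$ of every point stored before it arrived. If $p$ was stored, then $|p-q|\le r$. If not, then $|p-q|<c_0r$ by step 3. So the diameter $D$ is less than $c_0r$. For $D>0$, take the least $r$ that has not stopped. The preceding threshold reported a pair of length greater than $c_0r/c>D/c$.

Let $\varrho$ be the largest distance from $p_0$ seen so far. Every threshold below $\varrho$ has stopped, and the pair realizing $\varrho$ serves as a report for all of them. Every threshold above $\varrho/(c_0-1)$ is still running and has stored only $p_0$. We need to represent only the thresholds in between, together with the longest pair found. ∎

If we regard the stream as lying in $\mathbb R^{d+1}$, step 3 becomes a convex feasibility problem. It asks for $q\in\mathbb R^d$ with $|q-s|\le r$ and $|q-p|^2-|q-s|^2\ge(c_0^2-1)r^2$ for all stored $s$. Such a $q$ can be lifted in the extra coordinate until its largest distance from a stored point equals $r$.

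It remains to bound the length of a chain. A chain controls only one of the two cross distances $|p_j-q_i|$ and $|p_i-q_j|$. Its directions therefore need not form a spherical code, and bounds on codes do not apply to it. We show that the pairs violating the code condition are all detected by one bounded positive semidefinite (PSD) kernel. In the language of [19], they form a graph of bounded vector chromatic number.

Define an *item* to be a pair $x=(p,q)$ of points in $\mathbb R^d$ with $|p|,|q|\le3$ and $|p-q|\ge c$. Its *direction* is $u_x=(p-q)/|p-q|$.

**Lemma 4.2** *For every $\gamma\in(0,1)$, there is a number $\kappa$, independent of $d$, with the following property. There are a partition of the items into $O(1/\gamma)$ classes and a real PSD kernel $g$ on the items with $g(x,x)\le\kappa$ such that, whenever $x=(p,q)$ and $x'=(p',q')$ lie in the same class and*
$$\langle u_x,u_{x'}\rangle>\mu+6\gamma,\qquad g(x,x')>-1,$$
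*both $|p-q'|$ and $|p'-q|$ exceed $1$.*

*Proof.* Put $h(x)=|p|^2-|q|^2\in[-9,9]$. Form the classes by cutting this range into intervals of length at most $\gamma$. Let $\zeta(x,x')$ be the Hermitian inner product of $p+\mathrm iq$ and $p'+\mathrm iq'$ in $\mathbb C^d$. Then $|\zeta|\le18$ and $\operatorname{Im}\zeta=\langle q,p'\rangle-\langle p,q'\rangle$, so
$$|p-q'|^2-|p'-q|^2=h(x)-h(x')+2\operatorname{Im}\zeta(x,x').\tag{1}$$

We use the Mittag-Leffler function $\mathcal E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+1)$, which is entire. For $0<\alpha<1$ and $\alpha\pi/2<\theta<\alpha\pi$, it satisfies $|\mathcal E_\alpha(z)|\le C_{\alpha,\theta}/(1+|z|)$ whenever $\theta\le|\arg z|\le\pi$ [24, Theorem 1.6]. Take $\theta=\gamma/18$ and $\alpha=\theta/2$.

If $|\operatorname{Im}\zeta|>\gamma$, then $|\zeta|>\gamma$ and $|\arg\zeta|\ge\theta$. Hence $|\mathcal E_\alpha(T\zeta)|\le1/2$ for a large enough $T>0$ that depends only on $\gamma$. Define
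$$g(x,x')=2\operatorname{Re}\mathcal E_\alpha\big(T\zeta(x,x')\big)-2,\qquad\kappa=2\mathcal E_\alpha(18T).$$
The series $\mathcal E_\alpha-1$ has nonnegative coefficients, so $g$ is PSD by the Schur product theorem. Also, $g(x,x')>-1$ implies $|\operatorname{Im}\zeta|\le\gamma$.

Now let $x,x'$ be as in the statement, and suppose that one cross distance is at most $1$. By (1), both are at most $\sqrt{1+3\gamma}$. Put $w=p-q$ and $w'=p'-q'$. Since $w+w'=(p-q')+(p'-q)$, we have $|w+w'|^2\le4+12\gamma$. It follows that
$$\langle w,w'\rangle\le2+6\gamma-c^2=c^2\mu+6\gamma.$$
Dividing by $|w||w'|\ge c^2\ge1$ gives $\langle u_x,u_{x'}\rangle\le\mu+6\gamma$, a contradiction. ∎

Next we recall the polynomial behind the bound of [17]. Call a polynomial $F$ *positive definite* if $F(\langle u,u'\rangle)$ is a PSD kernel on $S^{d-1}$.

**Fact 4.3** *For $d\ge3$ and $k\ge1$, there are a polynomial $K\ge0$ and a number $t_1\in(0,1)$ such that $K-1$ and $(t-t_1)K$ are positive definite and $K(1)\le\binom{d+k}k$. If $k\le d$, then $t_1\ge\sqrt{k/(6d)}$. If $d\to\infty$ and $k/d\to\rho(\nu)>0$, then $\liminf t_1\ge\nu$.*

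*Proof.* We use standard properties of Gegenbauer polynomials [27, 28]. Let $Q_0,Q_1,\dots$ be orthonormal, with positive leading coefficients, for the distribution of one coordinate of a random unit vector. A polynomial is positive definite exactly when its coefficients in this basis are nonnegative.

Let $t_1$ be the largest zero of $Q_{k+1}$, and put $\Phi=\sum_{j\le k}Q_j(t_1)Q_j$. Its coefficients are positive, by the interlacing of zeros. By the Christoffel–Darboux formula, $(t-t_1)\Phi$ is a positive multiple of $Q_{k+1}$. Put $K=\Phi^2/\sum_{j\le k}Q_j(t_1)^2$. Then $K$ and $(t-t_1)K$ are products of positive definite polynomials, and the coefficient of $Q_0=1$ in $K$ is $1$.

By Cauchy–Schwarz, $K(1)\le\sum_{j\le k}Q_j(1)^2$. This sum is the dimension of the space of polynomials of degree at most $k$ on the sphere, so it is at most $\binom{d+k}k$.

Finally, $t_1$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
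$$\sqrt{\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}},\qquad j=1,\dots,k.$$
It is at least the last of these entries, which is at least $\sqrt{k/(6d)}$ for $k\le d$. If $k/d\to\rho(\nu)$, any fixed number of final entries tend to $\nu/2$. Test vectors that are constant on a long final block, and zero elsewhere, give $\liminf t_1\ge\nu$. ∎

The next lemma says that the resulting bound tolerates the violations described in Lemma 4.2.

**Lemma 4.4** *Fix $t_0\in(0,1)$ and $\kappa>0$. Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors, and let $(g_{ij})$ be a real PSD matrix with $g_{ii}\le\kappa$. Suppose that, for all $i\ne j$, either $\langle u_i,u_j\rangle\le t_0$ or $g_{ij}\le-1$. Then $N\le2^{(H(t_0)+o(1))d}$.*

*Proof.* Fix $\nu\in(t_0,1)$ and apply Fact 4.3 with $k=\lceil\rho(\nu)d\rceil$. For large $d$, we have $t_1\ge(t_0+\nu)/2$. So there is an integer $m$, independent of $d$, such that
$$(1+t_1)^m\ge2(1+\kappa)(1+t_0)^m.$$
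Write $t_{ij}=\langle u_i,u_j\rangle$, and put
$$F_{ij}=\Big((1+t_{ij})^m(1+g_{ij})-\tfrac12(1+t_1)^m\Big)K(t_{ij}).$$
For $i\ne j$, we have $F_{ij}\le0$. This is immediate if $g_{ij}\le-1$. Otherwise it follows from $t_{ij}\le t_0$, $g_{ij}\le\kappa$, and the choice of $m$. Hence
$$\sum_{i,j}F_{ij}\le N\,2^m(1+\kappa)K(1).$$

On the other hand,
$$F_{ij}=g_{ij}(1+t_{ij})^mK(t_{ij})+\big((1+t_{ij})^m-(1+t_1)^m\big)K(t_{ij})+\tfrac12(1+t_1)^mK(t_{ij}).$$
The first term defines a PSD matrix. So does the second, because it is the product of $(t_{ij}-t_1)K(t_{ij})$ and $\sum_{l<m}(1+t_{ij})^l(1+t_1)^{m-1-l}$. The third term sums to at least $N^2/2$, because $K-1$ is positive definite. Therefore
$$N\le2^{m+1}(1+\kappa)\binom{d+k}k=2^{(H(\nu)+o(1))d}.$$
Now let $\nu$ decrease to $t_0$. ∎

**Theorem 4.5** *For fixed $1<c<\sqrt2$ and $d\to\infty$, a deterministic one-pass algorithm $c$-approximates the Euclidean diameter with storage for $2^{(E(\mu)+o(1))d}$ points.*

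*Proof.* By Claim 4.1 and the continuity of $E$, it suffices to prove this bound for the length of a $c$-chain, for each fixed $c$. Translate so that $p_0=0$. Every $(p_i,q_i)$ is then an item; call its direction $u_i$.

Fix $\nu\in[0,\mu]$ and put $\tau=\sqrt{(\mu-\nu)/(1-\nu)}$, so that $\tau^2\le\mu$. Take a small $\gamma>0$, and keep only the items in the most populous class of Lemma 4.2.

For a random unit vector $e$ and $d\ge3$, the density of $\langle u_i,e\rangle$ at $t$ is at least $\frac12(1-t^2)^{d/2}$. So, for some $e$, a fraction at least $\frac\gamma2(1-(\tau+\gamma)^2)^{d/2}$ of these items satisfy $\langle u_i,e\rangle\in[\tau,\tau+\gamma]$. Keep those items, and let $u_i'$ be the normalized projection of $u_i$ on $e^\perp$.

Any two items of a chain have a cross distance at most $1$. By Lemma 4.2, for $i\ne j$, either $g_{ij}\le-1$ or $\langle u_i,u_j\rangle\le\mu+6\gamma$. In the latter case,
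$$\langle u_i',u_j'\rangle\le t_0:=\frac{\mu+6\gamma-\tau^2}{1-(\tau+\gamma)^2}.$$
Lemma 4.4 now shows that the length $N$ of the chain satisfies
$$\tfrac1d\log N\le H(t_0)-\tfrac12\log\big(1-(\tau+\gamma)^2\big)+o(1).$$
As $\gamma\to0$, we have $t_0\to\nu$. Since $1-\tau^2=(1-\mu)/(1-\nu)$, minimizing over $\nu$ completes the proof. ∎

The constant $\kappa$ is too large for this argument to give polynomial space when $\mu$ shrinks with $d$. For small $\mu$, we instead use the order of the chain to extract an actual code.

**Lemma 4.6** *If $c^2=2-2\delta$ with $0<\delta\le1/100$, every $c$-chain in $\mathbb R^d$ has length $O(\delta^{-3}A(d,27\delta))$.*

*Proof.* We first split the chain into phases. Scan it while maintaining a probability distribution on the points $p_j$ already scanned, with mean $o$ and variance $v$. Start with the point mass at $p_0$. These points have diameter at most $1$, so $v\le1/2$ throughout.

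If $|p_i-o|^2>v+\delta$, mix in $p_i$ with weight $\lambda=\delta/2$. The new variance is
$$(1-\lambda)v+\lambda(1-\lambda)|p_i-o|^2\ge v+\lambda\delta-\lambda^2=v+\delta^2/4.$$
This happens at most $2/\delta^2$ times. The other indices fall into at most $1+2/\delta^2$ phases, in each of which $o$ and $v$ are fixed.

Consider one phase, and take $o=0$. Each of its indices satisfies $|p_i|^2\le v+\delta$. Averaging $|p_j-q_i|^2\le1$ over the distribution gives $|q_i|^2\le1-v$. Put $w_i=p_i+q_i$. Then
$$0\le|w_i|^2=2|p_i|^2+2|q_i|^2-c^2\le4\delta.$$
Consequently, $|p_i|^2\ge v-\delta$ and $|q_i|^2\ge1-v-2\delta$. Also, $|p_i|$ is within $\sqrt\delta$ of $c/2$, so $0.6\le|p_i|\le1$. For $j<i$ in the phase, $|p_j-q_i|\le1$ now gives $-2\langle p_j,q_i\rangle\le3\delta$. That is,
$$\langle p_i,p_j\rangle\le\tfrac32\delta+\langle w_i,p_j\rangle.\tag{2}$$

We claim that, for every unit vector $e$, at most $1/\delta$ points of the phase have $\langle e,p_j\rangle>4\sqrt\delta$. Let $\Sigma_k$ be the sum of the first $k$ such points, so that $|\Sigma_k|\ge4k\sqrt\delta$. By (2),
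$$|\Sigma_{k+1}|^2\le|\Sigma_k|^2+3\delta k+4\sqrt\delta\,|\Sigma_k|+1\le|\Sigma_k|^2+6\sqrt\delta\,|\Sigma_k|+1.$$
The numbers $x_k=3k\sqrt\delta+\sqrt k$ satisfy $x_{k+1}^2\ge x_k^2+6\sqrt\delta\,x_k+1$. By induction, $|\Sigma_k|\le x_k$. Hence $k\sqrt\delta\le\sqrt k$, which proves the claim.

Since $|w_i|\le2\sqrt\delta$, each $i$ has at most $1/\delta$ earlier indices $j$ in its phase with $\langle w_i,p_j\rangle>8\delta$. Color the phase greedily with at most $1+1/\delta$ colors, so that such indices $i$ and $j$ get different colors. Within one color, (2) gives $\langle p_i,p_j\rangle\le9.5\delta$. After normalization, these inner products are at most $9.5\delta/0.36<27\delta$. Each color therefore has at most $A(d,27\delta)$ points. ∎

**Theorem 4.7** *If $0<\mu\le1/300$, a deterministic one-pass algorithm $c$-approximates the Euclidean diameter with storage for $O(\mu^{-4}A(d,54\mu))$ points. If also $\mu\ge1/\sqrt d$, this is $2^{O(\mu^2d\log(1/\mu))}$ points.*

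*Proof.* Take $c_0^2=2-4\mu$, so that $(c/c_0)^2\ge1+\mu$. The first bound follows from Claim 4.1 and Lemma 4.6 with $\delta=2\mu$.

For the second, put $\nu=54\mu\le1/5$ and apply Fact 4.3 with $k=\lceil24\nu^2d\rceil\le d$. Then $t_1\ge2\nu$. Sum $(t-\nu)K(t)$ over all ordered pairs from a code of size $N$ with inner products at most $\nu$. The sum is at least $(t_1-\nu)N^2$ and at most $NK(1)$. Thus $A(d,\nu)\le\binom{d+k}k/\nu$. ∎

## 5 Approximating the Diameter over a Sliding Window

Algorithm Greedy discards a point because older points can stand in for it. On a sliding window, the substitute must be at least as new as the point it replaces. We first solve an abstract version of this problem.

**Lemma 5.1** *Let $0<\beta\le1$. Consider a stream of vectors of norm at most $1$ in an inner-product space, all of whose convex combinations have norm at least $\beta$. One can store $2^{O(\beta^{-4})}$ of the vectors so that the following holds at all times.*

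> **Invariant.** For every vector $v_i$ read so far, some stored $v_j$ with $j\ge i$ has $\langle v_i,v_j\rangle>\beta^2/2$.

*Proof.* Put $\sigma=\beta^4/64$ and $\lambda=\sqrt\sigma/2$. We define procedures $P_0,P_1,\dots$. Procedure $P_k$ stores at most $3^k$ vectors and maintains the invariant for the vectors that it reads. In particular, it stores the latest one. It may halt, and it then returns a convex combination of its stored vectors with squared norm at most $1-k\sigma$.

Procedure $P_0$ stores the first vector and halts, returning it.

Procedure $P_{k+1}$ runs copies of $P_k$ in succession, starting a new copy whenever one halts. Let $s$ be the vector returned by the first copy. After passing each later vector $v$ to the current copy, $P_{k+1}$ examines $(1-\lambda)s+\lambda v$. If that copy has just halted and returned $s'$, it also examines $(s+s')/2$. There are two cases.

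- If an examined vector has squared norm at most $1-(k+1)\sigma$, then $P_{k+1}$ halts and returns it, discarding nothing.
- Otherwise, if the current copy has just halted, $P_{k+1}$ discards all copies except this one and the first.

At most three copies are ever held, which gives the storage bound.

We check the invariant at a discard. All the tests so far have failed. The failed test for $s'$ gives
$$|s-s'|^2=2|s|^2+2|s'|^2-|s+s'|^2<4\sigma.$$
Let $v$ be a vector read by any copy discarded so far. Its failed test gives $|s+\lambda(v-s)|^2>|s|^2-\sigma$. Since $|v-s|\le2$, this implies $\langle s,v\rangle>|s|^2-2\sqrt\sigma$. Therefore
$$\langle s',v\rangle>\beta^2-4\sqrt\sigma=\beta^2/2.$$
Some vector in the convex combination $s'$ thus has inner product greater than $\beta^2/2$ with $v$. It arrived after $v$, and it stays stored until the next discard. The invariant follows.

For $k>1/\sigma$, procedure $P_k$ cannot halt, so it processes the entire stream. ∎

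We now turn items into vectors. Fix $1<c_0<c<\sqrt2$ and put $\mu_0=2/c_0^2-1$. Define items, and apply Lemma 4.2, with $c_0$ in place of $c$ and with $\gamma$ small enough that $\tau=\sqrt{\mu_0+7\gamma}<1$.

For fixed $\varphi<\pi/2$, the sphere $S^{d-1}$ can be covered by $\operatorname{poly}(d)(\sin\varphi)^{-d}$ caps of angular radius $\varphi$ [5]. So there is a set of $\operatorname{poly}(d)(1-\tau^2)^{-d/2}$ unit vectors such that every item $x$ has $\langle u_x,e\rangle\ge\tau$ for one of them. The first such $e$, together with the class of $x$, is the *bucket* of $x$.

Choose an integer $m$ with $(1+\tau^2)^m\ge2(1+\kappa)(1+\mu_0+6\gamma)^m$. Write $g(x,x')=\langle y_x,y_{x'}\rangle$, and put
$$v_x=(1,u_x)^{\otimes m}\otimes(1,y_x),\qquad\text{so that}\qquad\langle v_x,v_{x'}\rangle=(1+\langle u_x,u_{x'}\rangle)^m\,(1+g(x,x')).$$
We have $|v_x|^2\le2^m(1+\kappa)$. Within a bucket, every $v_x$ has inner product at least $(1+\tau^2)^{m/2}$ with the unit vector $(1+\tau^2)^{-m/2}(1,\tau e)^{\otimes m}\otimes(1,0)$. Every convex combination of these vectors therefore has at least this norm.

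After rescaling, Lemma 5.1 applies to each bucket, with $\beta$ independent of $d$. For each inserted item $x=(p,q)$, it retains an item $x'=(p',q')$, inserted no earlier, with $\langle v_x,v_{x'}\rangle>\frac12(1+\tau^2)^m$. This inequality forces $g(x,x')>-1$. By the choice of $m$, it also forces $\langle u_x,u_{x'}\rangle>\mu_0+6\gamma$. Lemma 4.2 then gives
$$|p'-q|>1.\tag{3}$$

The algorithm below handles one threshold, scaled to $1$. It divides the stream into *epochs*. The first point of an epoch is its *anchor* and serves as the origin for its items. Each epoch has its own buckets. Stream points are stored with their ages, capped at $n$.

> **Algorithm Window**
>
> When a point $p$ arrives:
>
> 1. Compare $p$ with the preceding point, with the current anchor, and with the first point of every stored item. Record each of these pairs that has length greater than $1$. Among all recorded pairs, keep only one whose older point is most recent.
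> 2. If $p$ is the first point of the stream or is farther than $1$ from the anchor, open a new epoch with anchor $p$. Keep the buckets of the last two epochs only.
> 3. For every grid point $q$ within distance $3$ of the anchor with $|p-q|\ge c_0$, insert the item $(p,q)$ in its bucket, using Lemma 5.1.

**Theorem 5.2** *For fixed $1<c<\sqrt2$ and $d\to\infty$, a deterministic algorithm maintains a $c$-approximation to the Euclidean diameter of a sliding window of points with $b$-bit coordinates. It stores $b\,(1-\mu)^{-d/2}2^{o(d)}$ points, with $O(\log n)$ additional bits for each.*

*Proof.* Suppose that $p$ precedes $q$ in the stream and $|p-q|\ge c_0$. We show that, once $q$ is processed, some recorded pair has both points at least as new as $p$.

This holds if two consecutive points between $p$ and $q$, inclusive, are more than $1$ apart. It also holds if two anchors arrive after $p$ and no later than $q$. In the remaining case, $q$ belongs to the epoch of $p$ or to the next epoch, whose anchor is within $2$ of the anchor of $p$. So $q$ is within $3$ of the anchor of $p$, and $(p,q)$ was inserted as an item. Its bucket is still present when $q$ arrives. By (3), step 1 records a suitable pair.

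Run the algorithm for every threshold $r\in[1/c,\,2^b\sqrt d]$ that is an integer power of $c/c_0$. Answer with the longest kept pair that lies in the window, or with zero if there is none. If the window has diameter $D>0$, some threshold satisfies $D/c<r\le D/c_0$. That threshold supplies a pair in the window of length greater than $r$.

There are $O(b+\log d)$ thresholds. Each has $\operatorname{poly}(d)(1-\mu_0-7\gamma)^{-d/2}$ buckets. The number of items in a bucket, and the bookkeeping of Lemma 5.1, are bounded independently of $d$ and $n$. Letting $c_0\to c$ and $\gamma\to0$ gives the stated exponent. ∎

## 6 Lower Bounds

The first theorem is the reduction of [11], stated for an arbitrary antipodal family. Theorem 3.3 shows that it is optimal up to polylogarithmic factors.

**Theorem 6.1** *Every randomized $k$-pass algorithm that $c$-approximates the diameter in a finite metric space $X$ uses $\Omega(a(X,c)/k)$ bits on some stream of length at most $2a(X,c)$.*

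*Proof.* Take an antipodal family of size $a=a(X,c)$, with threshold $r$. Given $I,J\subseteq\{1,\dots,a\}$, one player streams $\{x_i:i\in I\}$ and the other streams $\{y_j:j\in J\}$. The diameter is at most $r$ if $I\cap J=\emptyset$, and it exceeds $cr$ otherwise. A $c$-approximation therefore decides disjointness, which requires $\Omega(a)$ bits of randomized communication [18]. The players exchange the memory at most $2k$ times. ∎

**Theorem 6.2** *Let $1<c<\sqrt2$, $0<\eta<\mu$, and $2^b\ge10\sqrt d/\eta$. Every randomized $k$-pass $c$-approximation of the Euclidean diameter of points with $b$-bit coordinates uses $\Omega(L(d,\mu-\eta)/k)$ bits. The bound for $k=1$ also holds for windows of size $n\ge2L(d,\mu-\eta)$. Moreover, $L(d,\nu)\ge(1-\nu^2)^{-(d-1)/2}$ for $0<\nu<1$.*

*Proof.* Take unit vectors with $|\langle u_i,u_j\rangle|<\mu-\eta$. Put $s=(2^b-1)/2$, place the pairs $\pm su_i$ about the center of the grid, and round each point to the grid. Rounding changes a distance by at most $\sqrt d$. Each pair then has length at least $2s-\sqrt d$. All other distances are at most
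$$s\sqrt{4/c^2-2\eta}+\sqrt d\le s(2/c-\eta/2)+\sqrt d.$$
Since $s\eta>4\sqrt d$, the rounded pairs form an antipodal family, and Theorem 6.1 applies. A window of the stated size contains the whole stream.

For the last assertion, put $\varphi=\arccos\nu$ and take a maximal packing. The caps of radius $\varphi$ about the points $\pm u_i$ cover the sphere. Two opposite caps have total normalized measure at most $\sin^{d-1}\varphi$. ∎

**Corollary 6.3** *Let $c=c(d)\in(1,\sqrt2)$ and $\log(20d)\le b\le\operatorname{poly}(d)$. The following are equivalent for Euclidean diameter with $b$-bit coordinates.*

1. $\sqrt2-c=O(1/\sqrt d)$.
2. *There is a deterministic one-pass $c$-approximation using $\operatorname{poly}(d)$ bits.*
3. *There is a randomized $c$-approximation using $\operatorname{poly}(d)$ passes and $\operatorname{poly}(d)$ bits.*

*Proof.* Note that $\mu=\Theta(\sqrt2-c)$. If (1) holds, apply Theorem 4.7, for large $d$, with $\max(\mu,1/\sqrt d)$ in place of $\mu$. This can only improve the ratio, and it gives (2). Clearly (2) implies (3).

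If (1) fails, then $\mu\sqrt d\to\infty$ along a subsequence. We use the standard Reed–Solomon construction. Choose a prime $q\in[\sqrt d/2,\sqrt d]$. Take the graphs, in $\mathbb F_q^2$, of all polynomials of degree less than $\lceil\mu q/2\rceil$. Their normalized indicator vectors have pairwise inner products in $[0,\mu/2)$. Hence $L(d,\mu/2)\ge q^{\mu q/2}$, which is superpolynomial along the subsequence. Theorem 6.2, with $\eta=\mu/2$, rules out (3). ∎

For one pass, Theorem 4.7 has a converse in terms of spherical codes.

**Theorem 6.4** *There is an absolute constant $C$ such that, if $0<\mu\le1/300$ and $2^b\ge C\sqrt d/\mu$, every randomized one-pass $c$-approximation of the Euclidean diameter with $b$-bit coordinates uses $\Omega(\mu A(d,\mu/4))$ bits.*

*Proof.* Put $\nu=\mu/4$ and take a code of size $A(d,\nu)$. Suppose that $k$ of its vectors have inner product below $-\sqrt{2\nu}$ with a given unit vector. Their sum has squared norm at least $2\nu k^2$ and at most $k+\nu k^2$, so $k\le1/\nu$. We can therefore greedily select $N\ge\nu A(d,\nu)/2$ vectors $u_i$ whose pairwise inner products lie in $[-\sqrt{2\nu},\nu]$.

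Define $r,s>0$ by $2r^2=1/(1+\sqrt{2\nu})$ and $r^2+s^2=1/(1+\nu)$. Put $p_i=ru_i$ and $q_i=-su_i$. For $i\ne j$, both $|p_i-p_j|$ and $|p_i-q_j|$ are at most $1$. Since $0\le s^2-r^2\le\sqrt{2\nu}$ and $r+s\ge1$,
$$|p_i-q_i|^2=\frac2{1+\nu}-(s-r)^2\ge2-4\nu\ge c^2+\frac\mu2.$$
For large enough $C$, a gap of more than $c$ survives scaling and rounding to the grid.

One player streams $\{p_i:i\in I\}$, and the other then streams $q_j$. A $c$-approximation reveals whether $j\in I$. This is the index problem, whose randomized one-way communication complexity is $\Omega(N)$ [22]. ∎

At the other end of the range of ratios, line packing becomes sphere packing. Let $\Delta_d$ be the supremum of the densities of packings of equal balls in $\mathbb R^d$. The following comparison is of a standard kind; its first half is the lifting argument of [9].

**Proposition 6.5** *Let $1<c<\sqrt2$, $d\ge2$, and $\sigma=\sqrt{1-1/c^2}$. Then*
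$$\Delta_{d-1}\,(c\sigma)^{-(d-1)}\le L(d,\mu)\le\Delta_d\,(1+2\sigma)^d\sigma^{-d}.$$

*Proof.* The condition $|\langle u,u'\rangle|<\mu$ is equivalent to $|u\pm u'|>2\sigma$ for both signs.

Take a packing of $\mathbb R^{d-1}$ with radius slightly above $\sigma$ and density close to $\Delta_{d-1}$. By averaging, some open ball of radius $1/c$ contains at least approximately $\Delta_{d-1}(c\sigma)^{-(d-1)}$ centers. Move this ball to the origin, and lift the centers to the upper unit hemisphere. Distances do not decrease, and every last coordinate exceeds $\sigma$. Passing to the limit gives the first inequality.

For the second, take an optimal set of $L(d,\mu)$ unit vectors. Place translates of it at independent uniform points $z_1,z_2,\dots$ of a large flat torus of volume $W$. Keep a point of the $j$th translate if it is farther than $1+2\sigma$ from all of $z_1,\dots,z_{j-1}$. The kept points are more than $2\sigma$ apart. If $w$ is the volume of a ball of radius $1+2\sigma$, their expected number is
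$$L(d,\mu)\sum_{j\ge1}(1-w/W)^{j-1}=L(d,\mu)\,W/w.$$
This yields a periodic packing of density at least $L(d,\mu)\sigma^d/(1+2\sigma)^d$. ∎

The projection algorithm uses $\sigma^{-d}2^{o(d)}$ lines. As $c\to1$, the factors $c$ and $1+2\sigma$ tend to $1$. Thus, with $\operatorname{poly}(d)$ passes, finding the limiting exponential rate of the best saving over projection is the same problem as finding the exponential rate of $\Delta_d$.

Finally, the characterization gives explicit thresholds for other norms.

**Corollary 6.6** *Fix $1\le p<\infty$, and let $J=\max(2^{1/p},2^{1-1/p})$. For points with $b$-bit coordinates, $b\ge2$, the $\ell_p$ diameter can be $J$-approximated deterministically using $O(d^2b^2)$ passes and $O(d^2b^2)$ bits. For every fixed $1\le c<J$, the product of passes and space of any randomized $c$-approximation is $2^{\Omega(d)}$.*

*Proof.* For unit vectors, Clarkson's inequalities give $\|u+u'\|_p^p+\|u-u'\|_p^p\ge\min(4,2^p)$. One of the two norms is therefore at least $2/J$. By Claim 3.4, antipodal families for ratio $J$ have size $1$, and Theorem 3.3 applies.

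For the lower bound, fix a small $\gamma>0$. Random choice gives $2^{\Omega(d)}$ vectors $w_i$ of equal norm, as follows.

- If $p\le2$, take sign vectors that pairwise agree in a fraction of the coordinates between $\frac12-\gamma$ and $\frac12+\gamma$. Then $\|w_i\pm w_j\|_p^p\le2^p(\frac12+\gamma)\|w_i\|_p^p$.
- If $p>2$, take indicator vectors of sets of size $m=\lfloor\gamma d\rfloor$ with pairwise intersections at most $2\gamma m$. Then $\|w_i\pm w_j\|_p^p\le(2+2^{p+1}\gamma)\|w_i\|_p^p$.

For small enough $\gamma$, the pairs $\{w_i,-w_i\}$ form an antipodal family for ratio $c$. A translate of this family lies in the grid, so Theorem 6.1 applies. ∎

## 7 Future Work

We have characterized the space needed for diameter when polylogarithmically many passes are allowed. In $\mathbb R^d$, what remains there is the geometric problem of estimating $L(d,\mu)$.

For one pass and fixed $c<\sqrt2$, we have no such characterization. Lemma 4.4 transfers one particular bound on codes to chains. We do not know whether every chain has length at most $A(d,\mu+o(1))\,2^{o(d)}$, which would transfer all of them. We also do not know whether the sliding-window exponent can be lowered to $E(\mu)$, or whether expiration has an exponential cost below $\sqrt2$. Finally, it would be useful to have versions of the algorithms in Sections 3 and 5 whose time per point is polynomial in their space.
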